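# Transparent Tagging When Users Learn from Comments: A Stack Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform with an imperfect misinformation detector can tag posts, and the ensuing comments reward the provider for authentic content. Yang, Li, and Zhu showed that transparent tagging is optimal when users know only the tag. We ask whether it remains optimal when users also hold private evidence and read earlier comments. We keep their binary state, payoffs, and commenting rule, and assume one public tag, conditionally independent evidence, and a commonly known layout of who reads whom. A layout is a *stack* if each user reads either nothing, or one earlier user's comment together with an initial segment of what that user read. We prove that transparency is optimal for all private evidence and all weightings of comments in the provider's reputation if and only if the layout is a stack. On any other layout, for every informative full-support detector and admissible effort cost, some evidence and weighting reverse every strict Blackwell comparison of tagging policies. Silence is then best and transparency is worst. The reversal can also occur in the limiting trend of a branching process with identical users.

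## 1 Introduction

Social network platforms do not write the content they carry, but they influence how it is received. A warning tag draws negative comments, and a provider who cares about its reputation responds by checking its facts. Yang, Li, and Zhu [1] model this social nudge as a persuasion game played over a branching process. They find that the platform should publish its detector's output, even though the detector makes mistakes.

In their model, a post reaches each user with a comment attached. That comment tells her nothing, because its author saw only the same tag. If users have evidence of their own, comments become a second source of information, and the tag can interfere with it: a user swayed by the tag reveals less of her own evidence to later readers. The platform also decides which comments each user sees. This raises a design question: *for which comment layouts does transparent tagging remain optimal?*

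Our key finding is that the answer depends on which comments are dropped as a discussion is passed along. If each user inherits an earlier user's reading list, loses some of its *newest* entries, and gains that user's comment, transparency is optimal. Any other layout fails for some private evidence and reputation weights. Thus a platform can safely show the last comment of a thread, the whole thread, or the first and last comments. It has no such guarantee if it shows the last two.

**Our contributions**, under the assumptions of Section 3, are as follows.

- We prove a dichotomy for each user in each finite layout. Either her expected loss is concave in the public belief for all private evidence, or suitable binary evidence makes it strictly convex on any prescribed compact interval of interior beliefs (Theorem 1).
- We deduce that stacks are exactly the layouts on which transparency is optimal for all evidence and reputation weights. On the others, the ranking of policies can be completely reversed (Theorem 2).
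- We exhibit both outcomes in the branching process with identical users. We also construct large layouts on which, for a cost and detector studied in [1], silence sustains effort above $0.49$ while transparency sustains less than $0.16$.

## 2 Literature Review

The tagging model of [1] extends an earlier version with perfect detection [2]. It builds on Bayesian persuasion [3] and its combination with moral hazard [4]. We use the standard connection between the value of information and curvature in beliefs [3], [5].

It is well known that public information can obstruct observational learning [6], [7]. Lu et al. [8] study this effect for credibility tags, with users who see the entire history and choose the more likely state. Sato and Shimizu [9] show, also under complete observation, that better private signals need not benefit every agent, and they characterize when all agents gain in all decision problems. Noguchi et al. [10] characterize the networks that are uniquely best for a focal agent in some informational environment. Like one of our constructions, theirs selects signals one agent at a time. Our question is different: we fix the network and ask whether public information helps in every environment.

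The closest graph condition we know is Chen's [11]. He shows that learning with bounded private beliefs fails if, whenever someone observes two agents, the later of the two has observed the earlier. Stacks form a strictly smaller class, since his condition admits sliding windows.

In [1], a user comments positively with probability equal to her belief. Such probability matching has been studied in naive social learning [12] and among Bayesian agents [13]. We use the familiar fact that a posterior sample and the true state are exchangeable. To our knowledge, the stack characterization is new.

## 3 Tagging with Informed Users: A Persuasion Model

### 3.1 The Model

A post is authentic ($\omega=1$) with probability $\lambda\in[0,1]$, the provider's hidden effort, and is otherwise fake ($\omega=0$). A detector returns $\omega'\sim d(\cdot|\omega)$. The platform commits in advance to a policy $\pi$ that draws a tag $\sigma\sim\pi(\cdot|\omega')$ from a finite set. All users see this tag before commenting. The *transparent* policy $\bar\pi$ sets $\sigma=\omega'$, and the *silent* policy $\pi_0$ uses a constant tag.

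**Assumption 1.** The detector has finitely many outputs, $d(\omega'|\omega)>0$ for all $\omega',\omega$, and $d(\cdot|0)\ne d(\cdot|1)$. The effort cost $c\in C^2[0,1]$ is strictly convex, with $c(0)=c'(0)=0$ and $c'(1)>1$.

We add three objects to the model of [1], all commonly known.

1. A *layout* gives each user $i\in\{1,\dots,n\}$ a set $N_i\subseteq[i-1]=\{1,\dots,i-1\}$ of users whose comments she reads.
2. An *audience* gives each user a private signal $s_i\sim f_i(\cdot|\omega)$ from a finite set. Given $\omega$, these signals and the detector output are independent.
3. *Weights* $w_i\ge0$, summing to one, specify how much each comment counts in the trend.

**The users' utility.** As in [1], a user chooses the probability of a positive comment to minimize its expected squared distance from $\omega$. Her comment is therefore
$$C_i\sim\operatorname{Bernoulli}(\mu_i),\qquad \mu_i=\mathbb P(\omega=1\mid\sigma,s_i,C_{N_i}),$$
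with independent randomization across users.

**The provider's and platform's utilities.** The negative trend is $\eta=\sum_iw_i(1-C_i)$. The provider receives $1-\eta-c(\lambda)$, and the platform receives $\omega(1-\eta)$.

Write $\pi\succeq\pi'$ if the tag of $\pi'$, as an experiment about $\omega$, is a garbling of the tag of $\pi$. Write $\pi\succ\pi'$ if, in addition, the converse fails. Let $\mu_\sigma=\mathbb P(\omega=1\mid\sigma)$. By Blackwell's theorem [5], if $\pi\succeq\pi'$ and the prior is interior, the law of $\mu_\sigma$ under $\pi$ is a mean-preserving spread of its law under $\pi'$. The two laws differ if $\pi\succ\pi'$.

### 3.2 Perfect Bayesian Equilibrium

In equilibrium, users update from the correct effort, and that effort is optimal given their behavior. Zero effort is always an equilibrium, supported by users who never revise a belief of zero. Following [1], we select the equilibrium that the platform prefers.

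Let $W_i(p)$ be user $i$'s expected quadratic loss when the common prior is $p\in(0,1)$ and there is no tag. Given her information, $C_i$ and $\omega$ are independent and identically distributed. Hence
$$W_i(p)=\mathbb E[\mu_i(1-\mu_i)]=\mathbb P(\omega=1,C_i=0)=\mathbb P(\omega=0,C_i=1).\tag{1}$$
The observations of positive probability do not depend on $p$, so Bayes' rule shows that $W_i$ is continuous. A tag replaces the prior by $\mu_\sigma$. Put $W=\sum_iw_iW_i$, define $\lambda^\dagger$ by $c'(\lambda^\dagger)=1$, and let
$$I_\pi(\lambda)=1-\frac{\mathbb E[W(\mu_\sigma)]}{\lambda(1-\lambda)},\tag{2}$$
where the expectation uses prior $\lambda$ and policy $\pi$.

**Proposition 1.** An effort $\lambda\in(0,1)$ is an equilibrium effort if and only if $I_\pi(\lambda)=c'(\lambda)$. There is a largest equilibrium effort $\lambda^*(\pi)\le\lambda^\dagger$. If $I_\pi(\lambda)\ge c'(\lambda)$, then $\lambda^*(\pi)\ge\lambda$, and the same implication holds with both inequalities strict. The platform's equilibrium payoff is a strictly increasing function of effort, and this function does not depend on $\pi$.

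*Proof.* Fix the users' conjecture $\lambda$ and put $e=\mathbb E[W(\mu_\sigma)]$. By (1), expected reputation is $1-e/\lambda$ for an authentic post and $e/(1-\lambda)$ for a fake one. It is therefore affine in actual effort, with slope $I_\pi(\lambda)$. This gives the equilibrium condition. No such slope exceeds one, so efforts above $\lambda^\dagger$ are never optimal. The claims about $\lambda^*$ follow from continuity and the intermediate value theorem. In equilibrium the platform receives
$$\lambda-e=\lambda\big[1-(1-\lambda)(1-c'(\lambda))\big],$$
which is strictly increasing on $[0,\lambda^\dagger]$. ∎

The platform thus maximizes $\lambda^*(\pi)$. Without private evidence, $W(p)=p(1-p)$, and we recover the problem of [1].

## 4 Comment Spreading Through the Branching Process

### 4.1 Cascades and Stacks

In the branching process of [1], a user who wakes up forwards the post to a random number of followers, with mean $m>1$. Forwarding and the waking order are independent of the state, the tag, and the users' signals and randomization. Number the users in waking order, and let the layout be determined by the cascade. After $n$ wake-ups, let $w_i^{(n)}$ be the share of unread copies sent by user $i$.

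Conditional on the cascade, this is the model of Section 3. We condition on survival, so the number of unread copies diverges and any fixed finite set of copies, including the initial ones, has vanishing weight. Whenever
$$W(p)=\lim_{n\to\infty}\mathbb E\Big[\sum_iw_i^{(n)}W_i(p)\Big]\tag{3}$$
exists and is continuous, we define payoffs as limits of expected payoffs. Proposition 1 then holds with the same proof.

A *prefix* of a set of users consists of its $\ell$ smallest elements, for some $\ell\ge0$.

**Definition 1.** User $i$ is *stacked* if $N_i=\emptyset$, or if $k=\max N_i$ is stacked and $N_i\setminus\{k\}$ is a prefix of $N_k$. A layout is a *stack* if all its users are stacked.

Reading one's parent, all one's ancestors, or a fixed number of earliest ancestors together with one's parent gives a stack. The two basic non-stacks have $N_1=\emptyset$ and are:

- *Separate comments:* $N_2=\emptyset$ and $N_3=\{1,2\}$.
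- *A sliding window:* $N_2=\{1\}$, $N_3=\{1,2\}$, and $N_4=\{2,3\}$.

**Lemma 1.** If $i$ is stacked and $j\in N_i$, then $j$ is stacked and $N_i\cap[j-1]$ is a prefix of $N_j$.

*Proof.* Let $k=\max N_i$. For $j=k$ this is the definition. For $j<k$, we have $j\in N_k$ and $N_i\cap[j-1]=N_k\cap[j-1]$. The claim follows by induction on $i$. ∎

### 4.2 The Effect of One Comment

Throughout, write $a=p$, $b=1-p$, and $\mathbb P_\omega=\mathbb P(\cdot\mid\omega)$. The *masses* of an event $E$ are $(a\mathbb P_1(E),\,b\mathbb P_0(E))$. Let
$$h(x,y)=\frac{xy}{x+y},\qquad h(0,0)=0.$$
If the comment pattern read by user $i$ has masses $(x,y)$, then by Bayes' rule it contributes
$$H_i(x,y)=\sum_s h\big(xf_i(s|1),\,yf_i(s|0)\big)\tag{4}$$
to each of the two error probabilities in (1).

Let $\mathcal K$ be the set of concave functions $U$ on $\mathbb R_+^2$ that are homogeneous of degree one and satisfy $0\le U\le h$. Such functions are superadditive. The function $h$ belongs to $\mathcal K$, and hence so does each $H_i$.

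A comment whose two errors each have mass $v$ splits $(x,y)$ into $(v,y-v)$ when negative and $(x-v,v)$ when positive. This motivates the following operation.

**Lemma 2.** For $U\in\mathcal K$, the function
$$\Gamma(x,y,v)=U(v,y-v)+U(x-v,v)$$
is nondecreasing in $v\in[0,h(x,y)]$. If also $V\in\mathcal K$, then $(U\star V)(x,y):=\Gamma(x,y,V(x,y))$ belongs to $\mathcal K$, and $U\star V\le U$.

*Proof.* The function $\Gamma$ is jointly concave on $\{0\le v\le\min(x,y)\}$. Superadditivity gives $\Gamma(x,y,v)\le U(x,y)$. At $v=h(x,y)$, both $(v,y-v)$ and $(x-v,v)$ are multiples of $(x,y)$, so equality holds. A concave function is nondecreasing to the left of a maximizer, which proves the first claim.

Let $z=tz_1+(1-t)z_2$ with $z_1,z_2\in\mathbb R_+^2$ and $t\in[0,1]$. Put $\bar v=tV(z_1)+(1-t)V(z_2)$. Since $\bar v\le V(z)\le h(z)$,
$$\Gamma(z,V(z))\ge\Gamma(z,\bar v)\ge t\,\Gamma(z_1,V(z_1))+(1-t)\,\Gamma(z_2,V(z_2)).$$
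Thus $U\star V$ is concave. Homogeneity and nonnegativity are immediate. ∎

## 5 Characterization of Optimal Tagging: A Stack Approach

### 5.1 Stacked Users

**Proposition 2.** If user $i$ is stacked, then $W_i$ is concave for every audience.

*Proof.* We prove a stronger statement. For each prefix $P$ of $N_i$, there is a function $\Phi_{i,P}\in\mathcal K$, independent of $p$, such that whenever $\{C_P=\xi\}$ has masses $(x,y)$,
$$\mathbb P(\omega=1,C_P=\xi,C_i=0)=\mathbb P(\omega=0,C_P=\xi,C_i=1)=\Phi_{i,P}(x,y).\tag{5}$$
We use induction on $i$ and, for fixed $i$, downward induction on $|P|$.

For $P=N_i$, take $\Phi_{i,P}=H_i$. Otherwise, let $j$ be the smallest element of $N_i\setminus P$. By Lemma 1, $j$ is stacked and $P$ is a prefix of $N_j$. Applying (5) to $j$ shows that $C_j$ splits $(x,y)$ into $(v,y-v)$ and $(x-v,v)$, where $v=\Phi_{j,P}(x,y)$. Summing over the two values of $C_j$ gives (5) with
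$$\Phi_{i,P}=\Phi_{i,P\cup\{j\}}\star\Phi_{j,P}.$$
This function is in $\mathcal K$ by Lemma 2. Finally, $W_i(p)=\Phi_{i,\emptyset}(p,1-p)$. ∎

### 5.2 Users Who Are Not Stacked

The converse needs more than examples on the two basic non-stacks. The other users of a given layout cannot be deleted, and even those without evidence pass on what they read.

We use three kinds of binary signal.

- A *debunker* with miss rate $\gamma$ finds proof that a fake post is fake with probability $1-\gamma$, and otherwise sees nothing. Her function (4) is $h(x,\gamma y)$.
- A *confirmer* with miss rate $\gamma$ does the same for authentic posts. Her function is $h(\gamma x,y)$.
- An *uninformed* user always sees nothing.

Fix a nondegenerate compact interval $J\subset(0,1)$. Limits below are uniform in $p\in J$, and $\sim$ means that a ratio tends to one. For integers $r\ge1$, let
$$\varphi_r(p)=\frac{b^{r+1}}{a^r},\qquad\text{so that}\qquad\varphi_r''(p)=r(r+1)\frac{b^{r-1}}{a^{r+2}}>0.$$

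**Definition 2.** User $i$ is *exposed* if there are $r\ge1$, a set $S\subseteq N_i$, a sequence of binary-signal audiences for the users before $i$, and positive constants $K\to0$ such that

- **(E1)** $C_{N_i\setminus S}$ is independent of $(\omega,C_S)$;
- **(E2)** $a\,\mathbb P_1(C_S=\mathbf 0)\sim K\varphi_r(p)$;
- **(E3)** $\mathbb P_0(C_S\ne\mathbf 0)\to0$.

Condition (E2) says that the probability of a unanimous false condemnation is asymptotically convex in the public belief. The next lemma makes this event the dominant source of the user's loss.

**Lemma 3.** An exposed user $i$ can be given debunker signals for which
$$W_i(p)\sim a\,\mathbb P_1(C_S=\mathbf 0,C_i=0)\sim K\varphi_r(p).$$

*Proof.* Put $\rho=\max\{K,\ \sup_J\mathbb P_0(C_S\ne\mathbf 0)\}$ and use miss rate $t=K/\sqrt\rho$. Then $t\to0$, $K/t\to0$, and $t\rho=o(K)$. By (E1), the user ignores comments outside $S$. Thus $W_i=\sum_\xi h(x_\xi,ty_\xi)$, where $(x_\xi,y_\xi)$ are the masses of $\{C_S=\xi\}$.

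The term $\xi=\mathbf 0$ equals $a\mathbb P_1(C_S=\mathbf 0,C_i=0)$. It is asymptotic to $x_{\mathbf 0}$, because $x_{\mathbf 0}/(ty_{\mathbf 0})\to0$. The other terms sum to at most $t\rho$. ∎

**Proposition 3.** Every user who is not stacked is exposed.

*Proof.* See Appendix A. ∎

A uniform approximation to a convex function need not be convex. For loss functions, however, the following holds.

**Lemma 4.** Fix a layout and a user $i$. Suppose that $W_i/K\to\varphi$ uniformly on $J$ along a sequence of binary-signal audiences and positive constants $K$. If $\varphi$ is smooth, with $\varphi>0$ and $\varphi''>0$ on $J$, then $W_i$ is eventually strictly convex on $J$.

*Proof.* See Appendix B. ∎

Propositions 2 and 3 and Lemmas 3 and 4 together give the dichotomy.

**Theorem 1.** Fix a finite layout and a user $i$.

1. If $i$ is stacked, then $W_i$ is concave on $(0,1)$ for every audience.
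2. Otherwise, for every compact interval $J\subset(0,1)$ and every $\zeta>0$, there is a binary-signal audience for which $W_i$ is strictly convex and smaller than $\zeta$ on $J$.

The harm in the second case can be large in relative terms. Take $J$ to contain the prior and the posteriors. Along the audiences of Lemma 3, the ratio of user $i$'s expected loss under transparency to her loss under silence tends to
$$\frac{\mathbb E[\varphi_r(\mu_\sigma)]}{\varphi_r(\lambda)}=\sum_{\omega'}\frac{d(\omega'|0)^{r+1}}{d(\omega'|1)^r}.$$
For a binary detector with both error rates equal to $0.05$, this exceeds $18$.

### 5.3 The Optimal Policy

**Theorem 2.** Fix a finite layout, and a detector and cost satisfying Assumption 1.

1. If every user of positive weight is stacked, then for every audience, $\pi\succeq\pi'$ implies $\lambda^*(\pi)\ge\lambda^*(\pi')$.
2. If $w_i=1$ for a user $i$ who is not stacked, there is a binary-signal audience such that, for all policies, $\pi\succ\pi'$ implies $\lambda^*(\pi)<\lambda^*(\pi')$.

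Consequently, transparent tagging is optimal for all audiences and all weights if and only if the layout is a stack.

*Proof.* In case 1, $W$ is concave. Jensen's inequality and (2) give $I_\pi\ge I_{\pi'}$, and Proposition 1 applies.

In case 2, let $L=[\lambda^\dagger/2,\lambda^\dagger]$. The likelihood ratio of any tag lies between the extreme likelihood ratios of the detector. Hence one compact interval $J\subset(0,1)$ contains every posterior $\mu_\sigma$, for every policy and every prior in $L$.

Since $c'(\lambda^\dagger/2)<1$, Theorem 1 provides an audience for which $W$ is strictly convex on $J$ and so small that $I_\pi(\lambda^\dagger/2)>c'(\lambda^\dagger/2)$ for all $\pi$. Thus $\lambda^*(\pi)\in L$ for all $\pi$.

Let $\pi\succ\pi'$ and $\lambda=\lambda^*(\pi)$. Strict convexity gives $I_{\pi'}(\lambda)>I_\pi(\lambda)=c'(\lambda)$, so $\lambda^*(\pi')>\lambda$ by Proposition 1.

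The last assertion follows because $\bar\pi\succeq\pi$ for every $\pi$, and $\bar\pi\succ\pi_0$. ∎

Case 2 also applies when the weight is spread over users who share $i$'s reading set and signal law, since they all have the loss function $W_i$.

## 6 Case Studies

The audiences in Theorem 2 are heterogeneous, and the differences in effort may be small. We now show separately that the reversal can occur with identical users and that the loss from transparency can be large.

### 6.1 Identical Users in the Branching Process

**Corollary 1 (Forwarded comments).** Suppose that all users have the same signal law, and that each reads only the comment of the user who sent her the post. Then the limit (3) exists and transparent tagging is optimal.

*Proof.* Let $H$ be the common function (4). A user of generation $\ell$ has loss $V_\ell(p,1-p)$, where $V_1=H$ and $V_{\ell+1}=H\star V_\ell$. Lemma 2 gives $V_2\le V_1$, and its monotonicity claim then gives $V_{\ell+1}\le V_\ell$ for all $\ell$. The sequence therefore has a concave limit $V_\infty$. Each generation is finite and so has vanishing weight. Thus $W(p)=V_\infty(p,1-p)$, and the proof of Theorem 2(1) applies. ∎

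By (1), the expected negative trend at public belief $p$ converges to $W(p)/p$ for an authentic post and to $1-W(p)/(1-p)$ for a fake one. For uninformed users both equal $1-p$, the limit found in [1].

**Corollary 2 (Two pinned comments).** Suppose that all users are debunkers with miss rate $\delta$, and that everyone after the first two reads exactly $C_1$ and $C_2$.

1. If user 2 reads $C_1$, transparent tagging is optimal.
2. If she does not, then for each detector and cost satisfying Assumption 1 and all sufficiently small $\delta>0$, $\pi\succ\pi'$ implies $\lambda^*(\pi)<\lambda^*(\pi')$.

*Proof.* In both cases the limit (3) is $W_3$. The first layout is a stack. In the second, $C_1$ and $C_2$ are conditionally independent. Each errs with probability $\alpha=h(a,\delta b)/a\sim\delta b/a$ in state 1 and $\beta=h(a,\delta b)/b\sim\delta$ in state 0. Hence
$$W_3=h\big(a\alpha^2,\delta b(1-\beta)^2\big)+2h\big(a\alpha(1-\alpha),\delta b\beta(1-\beta)\big)+h\big(a(1-\alpha)^2,\delta b\beta^2\big).$$
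Uniformly on compact subsets of $(0,1)$,
$$\frac{W_3(p)}{\delta^2}\to\frac{b^2}{a}+2b=\frac1p-p.$$
Lemma 4 and the proof of Theorem 2(2) finish the argument. ∎

A single reading link thus decides whether transparency is the best or the worst policy for the whole cascade.

### 6.2 The Size of the Loss

Consider the binary detector of [1], with $d(1|0)=\varepsilon_0>0$, $d(0|1)=\varepsilon_1>0$, and $\varepsilon_0+\varepsilon_1<1$. Let $\underline\mu(\lambda)<\overline\mu(\lambda)$ be its two posteriors. Let $\bar\lambda$ be the largest equilibrium effort under transparency with uninformed users, and define $\lambda_1$ by $\overline\mu(\lambda_1)=\lambda^\dagger$. Both numbers are smaller than $\lambda^\dagger$.

**Proposition 4.** For every such detector, every cost satisfying Assumption 1, and every $\zeta>0$, there are a finite layout, an audience, and weights for which
$$\lambda^*(\pi_0)>\lambda^\dagger-\zeta\qquad\text{and}\qquad\lambda^*(\bar\pi)<\max\{\bar\lambda,\lambda_1\}+\zeta.$$

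*Proof.* See Appendix C. ∎

Table 1 evaluates these bounds for the four cases studied in [1], where $c(\lambda)=\kappa\lambda^2$.

**Table 1. Bounds of Proposition 4 as $\zeta\to0$, rounded to two decimals.**

| $\kappa$ | $\varepsilon_0$ | $\varepsilon_1$ | $\bar\lambda$ | Transparency, at most | Silence |
|---|---|---|---|---|---|
| 0.6 | 0.05 | 0.05 | 0.66 | 0.66 | 0.83 |
| 0.6 | 0.15 | 0.20 | 0.34 | 0.48 | 0.83 |
| 1.0 | 0.05 | 0.05 | 0.40 | 0.40 | 0.50 |
| 1.0 | 0.15 | 0.20 | 0.14 | 0.16 | 0.50 |

## 7 Conclusion

When users hold evidence of their own, the tagging policy and the comment display have to be considered together. In the binary model studied here, a platform that uses a stack can publish its detector's output without knowing the quality of its users' evidence or the weights of their comments. No other layout offers this guarantee.

Our necessity result allows the audience and the weights to vary. We have not characterized the layouts that are safe when users must be identical or the weights are prescribed, and those classes may be larger.

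## Appendix A: Proof of Proposition 3

We use induction on $i$. Suppose that $i$ is not stacked, and let $k=\max N_i$. By Definition 1, one of the following three cases holds.

### Case 1: Some $j\in N_i\setminus\{k\}$ is not in $N_k$

Make $j$ and $k$ debunkers, and make every user in $R=[i-1]\setminus\{j,k\}$ a confirmer. For a user $l$ with miss rate $\gamma_l$ who reads the pattern $\xi$, let
$$o_l=\frac{b\,\mathbb P_0(C_{N_l}=\xi)}{a\,\mathbb P_1(C_{N_l}=\xi)}.$$
Given the state and all earlier comments, her error probabilities are:

| | $C_l=0$ in state 1 | $C_l=1$ in state 0 |
|---|---|---|
| Confirmer | $\gamma_lo_l/(o_l+\gamma_l)$ | $\gamma_l/(o_l+\gamma_l)$ |
| Debunker | $\gamma_lo_l/(1+\gamma_lo_l)$ | $\gamma_l/(1+\gamma_lo_l)$ |

Inductively, all patterns have positive probability in both states. Thus $o_l$ is positive and continuous on $J$, and it involves only the miss rates of earlier users. Given $\zeta\in(0,1)$, we can therefore choose the rates successively so that
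$$0<\gamma_l\le\zeta\min\{o_l,1/o_l\}\quad\text{for all patterns and all }p\in J.$$
Then $\gamma_l$ and every entry of the table are at most $\zeta$. Let $\zeta\to0$ and take $S=N_i$. Conditions (E1) and (E3) hold.

In state 1, whatever the earlier comments, a confirmer comments negatively with probability $\sim\gamma_l$, and a debunker does so with probability $\sim\gamma_lo_l$. Either comments positively with probability $\sim1$.

Write $\gamma(T)=\prod_{l\in T}\gamma_l$. Consider a full pattern $\xi\in\{0,1\}^{i-1}$ with $\xi_j=\xi_k=0$, and let $Z=\{l\in R:\xi_l=0\}$. For every $T\subseteq R$, successive conditioning gives $\mathbb P_1(\xi_T)\sim\gamma(Z\cap T)$.

Because $j\notin N_k$, the set $M=N_j\cup N_k$ is contained in $R$. We can therefore substitute this estimate into $o_j$ and $o_k$:
$$a\,\mathbb P_1(\xi)\sim a\,\gamma(Z)\,\gamma_jo_j\,\gamma_ko_k\sim\frac{b^2}{a}\,\gamma_j\gamma_k\,\frac{\gamma(Z\setminus M)}{\gamma(Z\cap N_j\cap N_k)}\,\mathbb P_0(\xi_{N_j})\,\mathbb P_0(\xi_{N_k}).\tag{6}$$

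The event $\{C_S=\mathbf 0\}$ consists of those patterns for which $Z\supseteq R\cap N_i$. For $Z_0=(R\cap N_i)\cup M$, both $\mathbb P_0$ factors in (6) tend to one. This pattern contributes $\sim Kb^2/a$, where
$$K=\gamma_j\gamma_k\,\frac{\gamma(Z_0\setminus M)}{\gamma(N_j\cap N_k)}.$$

For any other admissible $Z$, we have $Z\setminus M\supseteq Z_0\setminus M$ and $Z\cap N_j\cap N_k\subseteq N_j\cap N_k$. The ratio of products in (6) is thus no larger than at $Z_0$. Moreover, one of two things happens. Either $Z$ contains a user outside $Z_0$, which multiplies the numerator by at most $\zeta$, or $Z$ omits a user of $M$, which makes a $\mathbb P_0$ factor at most $\zeta$.

The other patterns therefore contribute $O(\zeta K)$ in total. This proves (E2) with $r=1$. Finally, $K\to0$ because $\mathbb P_1(C_k=0)\le\zeta$.

### Case 2: $N_i\setminus\{k\}\subseteq N_k$, and $k$ is stacked

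Here $N_i\setminus\{k\}$ is not a prefix of $N_k$. Let $g$ be the smallest element of $N_k\setminus N_i$, and let $j$ be the smallest element of $N_i$ above $g$. Then $g<j<k$. Put
$$S=\{l\in N_i:l\ge j\},\qquad r=|S|-1\ge1.$$
By Lemma 1 applied to $k$, user $j$ reads $C_g$, and every user in $S\setminus\{j\}$ reads both $C_g$ and $C_j$. Also, $N_i\setminus S\subseteq[g-1]$.

Make $g$ a debunker with miss rate $\delta=\zeta^{r+2}$, and make $j$ a confirmer with miss rate $\gamma=\zeta^{r+1}$. Leave all other users before $i$ uninformed, and let $\zeta\to0$.

An uninformed user's comment multiplies the likelihood of the full history by a factor that does not depend on $\omega$. It follows successively that:

- the posterior of $g$ depends only on $s_g$;
- the posterior of $j$ depends only on $(C_g,s_j)$;
- each user in $S\setminus\{j\}$ has posterior $\mathbb P(\omega=1\mid C_g,C_j)$.

The comments before $g$ are thus independent of $(\omega,C_S)$, which is (E1).

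Let $v=h(a,\delta b)\sim\delta b$. The event $\{C_g=1\}$ has masses $(a-v,v)$. Hence $\{C_g=1,C_j=0\}$ has masses $(u,v-u)$, where $u=h(\gamma(a-v),v)$. On this event the posterior probability of a fake is
$$\frac{v-u}{v}=\frac{v}{\gamma(a-v)+v}\sim\frac{\zeta b}{a}.$$
In particular, $u\sim v$. The $r$ users in $S\setminus\{j\}$ comment negatively with this probability, independently. Therefore
$$a\,\mathbb P_1(C_g=1,C_S=\mathbf 0)=u\Big(\frac{v-u}{v}\Big)^r\sim\delta\zeta^r\varphi_r(p).$$
The remaining contribution is at most
$$a\,\mathbb P_1(C_g=0,C_j=0)\le\gamma v\le\delta\zeta^{r+1}.$$
This proves (E2) with $K=\delta\zeta^r$.

Every $l\in S$ could use $C_g$ as her estimate of $\omega$, so $W_l\le\mathbb E(\omega-C_g)^2=2v$. By (1), $\mathbb P_0(C_l=1)\le2\delta$, which gives (E3).

### Case 3: $N_i\setminus\{k\}\subseteq N_k$, and $k$ is not stacked

By induction, $k$ is exposed, with data $(r,S,K)$. Give $k$ the signals of Lemma 3, leave the users between $k$ and $i$ uninformed, and put $S'=N_i\cap(S\cup\{k\})$. Since
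$$\{C_S=\mathbf 0,\ C_k=0\}\subseteq\{C_{S'}=\mathbf 0\}\subseteq\{C_k=0\},$$
Lemma 3 and (1) give (E2) for $S'$. Condition (E3) follows from
$$\mathbb P_0(C_{S'}\ne\mathbf 0)\le\mathbb P_0(C_S\ne\mathbf 0)+W_k/b\to0.$$
The comment $C_k$ depends only on $C_S$, $s_k$, and independent randomization. Hence $C_{N_k\setminus S}$ is independent of $(\omega,C_S,C_k)$. Since $N_i\setminus S'\subseteq N_k\setminus S$, condition (E1) holds as well. ∎

## Appendix B: Proof of Lemma 4

Let $z=p/(1-p)=e^u$. Bayes' rule and the law of total probability express
$$W_i=\frac{z}{1+z}\,\mathbb P_1(C_i=0)$$
in terms of $z$ and the signal probabilities using only sums, products, and quotients. Observations of probability zero are omitted. Because signals are binary, the number of operations is bounded in terms of the layout. Thus $W_i=Q_1(z)/Q_2(z)$ for polynomials with nonnegative coefficients and degrees at most a constant $D$ that depends only on the layout. Both polynomials are eventually nonzero, since $\varphi>0$.

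For any such polynomial $Q(z)=\sum_\ell q_\ell z^\ell$, the derivatives of $u\mapsto\log Q(e^u)$ are the cumulants of the distribution on $\{0,\dots,D\}$ with weights proportional to $q_\ell e^{\ell u}$. The first three derivatives are therefore bounded in terms of $D$ alone.

It follows that the functions $\log(W_i/K)$ are bounded in $C^3(J)$. They converge uniformly to $\log\varphi$, so by the Arzelà–Ascoli theorem they converge in $C^2(J)$. Hence $W_i''/K\to\varphi''>0$ uniformly on $J$. ∎

## Appendix C: Proof of Proposition 4

We may take $\zeta$ small enough that the interval
$$B=\big[\max\{\bar\lambda,\lambda_1\}+\zeta,\ \lambda^\dagger\big]$$
is nonempty. For $\lambda\in B$ we have $\underline\mu(\lambda)<\lambda^\dagger<\overline\mu(\lambda)$. The set $Q$ of all these posteriors is therefore a compact subset of $(0,1)\setminus\{\lambda^\dagger\}$. We construct a crowd that nearly reveals the state at a public belief close to $\lambda^\dagger$ and reveals almost nothing at beliefs in $Q$.

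For a user $l$, put $\rho=1-W_l/(ab)$. By (1),
$$\mathbb P_1(C_l=1)=a+b\rho,\qquad\mathbb P_0(C_l=1)=a-a\rho,$$
so these probabilities differ by $\rho$. An uninformed user who reads only $C_l$ has posterior $a+b\rho$ after a positive comment and $a-a\rho$ after a negative one. Her own parameter is consequently $\rho^2$.

Now consider a user who reads nothing and has a binary signal with $f(1|1)=x$ and $f(1|0)=y$. With $z=a/b$, her parameter is
$$\rho_0(p)=\frac{(x-y)^2}{z\,x(1-x)+z^{-1}y(1-y)+x(1-y)+y(1-x)}.$$
Choose $0<y<1/2<x<1$ with
$$\frac{y(1-y)}{x(1-x)}=\Big(\frac{\lambda^\dagger}{1-\lambda^\dagger}\Big)^2.$$
Then $\rho_0$ has its unique maximum at $p=\lambda^\dagger$. We can thus choose $\lambda_0\in(\lambda^\dagger-\zeta,\lambda^\dagger)$ and $\tau\in(0,1)$ with
$$\max_Q\rho_0<\tau<\rho_0(\lambda_0).$$

Take $n_\ell=\lceil\tau^{-2^{\ell+1}}\rceil$ disjoint chains. Each consists of one user with this signal, followed by $\ell$ uninformed users who read only their predecessor. Put all weight on one further uninformed user, who reads the last comment of every chain. These comments are conditionally independent and have parameter $\rho_\ell=\rho_0^{2^\ell}$. Let $\ell\to\infty$.

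At $p=\lambda_0$ we have $n_\ell\rho_\ell^2\to\infty$. By Chebyshev's inequality, the average of these comments identifies the state with probability tending to one. Hence $W(\lambda_0)\to0$ and $I_{\pi_0}(\lambda_0)\to1>c'(\lambda_0)$. Proposition 1 gives $\lambda^*(\pi_0)>\lambda_0$ for large $\ell$.

Uniformly on $Q$ we have $n_\ell\rho_\ell^2\to0$. The relative entropy between the two conditional laws of the comment vector is $O(n_\ell\rho_\ell^2)$, so Pinsker's inequality shows that their total variation distance tends to zero. Thus $W(p)\to p(1-p)$ uniformly on $Q$.

Consequently, $I_{\bar\pi}$ converges uniformly on $B$ to its value with uninformed users. By Proposition 1 and the definition of $\bar\lambda$, that value is strictly below $c'$ on the compact interval $B$. For large $\ell$, no equilibrium effort under $\bar\pi$ lies in $B$, and none exceeds $\lambda^\dagger$. ∎
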